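# Inferring the Private Variables of Generic Convex Programs from the Messages of a Distributed Solver

Claude

*Autonomous unpublished manuscript*

***Abstract*— In price-based distributed optimization, a node minimizes over public and private variables but discloses only the public ones. An affine change of the private variables leaves every message unchanged, and such symmetries have been offered as evidence of security. We prove that they are the only ambiguity when coefficients and prices are generic and messages are observed exactly. This holds for polynomial programs of all degrees, and for semidefinite programs under a rank condition, at all but $N$ iterations, where $N$ is the number of coefficients. The affine change may vary with the mode of the solution, essentially its active set or rank. One public variable suffices, whatever the number of private ones. For Neely's queue-based algorithm, a single affine change covers all but $N$ iterations, provided the cost has degree $\delta\ge3$, the inequalities have degree at most $\delta-2$, and the set constraints do not bind. With one public variable, quadratic data and a fixed active set of bounded size, the inference takes polynomially many exact operations.**

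***Index Terms*— Distributed Optimization, Privacy, Identifiability, Convex Algebraic Geometry**

## I. Introduction

Neely [1] showed how the processors of any connected network can jointly solve a convex program. Each node repeatedly minimizes a price-adjusted cost over public variables $x$ and private variables $p$, and never transmits $p$. The security argument of [1] is a symmetry: a node that doubles $p$, and rescales its functions to match, sends the same messages. This leaves open whether the messages hide anything besides the coordinate system in which $p$ is measured. One might expect them to hide a great deal, since minimizing over a thousand private variables can leave a function of one public variable. We show that this expectation fails for broad classes of generic programs.

The view that decomposition is private by itself is developed in [2]. Work on differential privacy [3] [4] protects costs as functions of the shared variables, which is what remains after $p$ has been minimized out. Inverse optimization [5] [6] recovers a cost from decisions observed in full, and the attack in [7] infers hidden loads within an otherwise known model. In our setting both the coefficients and the private decisions are unknown.

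The closest mathematical work reconstructs an algebraic surface from its planar silhouette [8] [9] [10], a problem going back to Chisini. A surface in three-space corresponds to one private variable. The methods of [9] [10] first recover the contour from the silhouette. Our decoding principle extends that step to any number of hidden variables and constraints. It uses the descriptions of optimality conditions that were developed to compute algebraic degrees [11] [12] [13].

We obtain three results, all for generic coefficients. First, for polynomial programs, and for semidefinite programs under a rank condition, we characterize the private variables in terms of public data. Second, under a restriction on degrees and with inactive set constraints, we show that the hidden queues of [1] do not prevent the inference. Third, for one public variable, we find to within one how many iterations determine an unconstrained cost of degree at least three, and we give an efficient recovery method for quadratic data with few active constraints. Our iteration counts use a dimension argument in the spirit of Sontag [14].

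Section II defines the model, Section III states the results, and Section IV proves them.

## II. Problem Formulation

Fix one node, with variables $z=(x,p)\in\mathbb R^M\times\mathbb R^n$, where $M,n\ge1$. At iteration $t$ it faces a *price* $\lambda[t]\in\mathbb R^M$. Its *reply* $z[t]$ solves one of three local problems. In the first two, the node enforces its constraints exactly, as in dual decomposition.

**Problem A (polynomial):**

$$\text{Minimize: } g(z)-\lambda[t]\cdot x\qquad \text{Subject to: } f_i(z)\le0\ \text{ for all } i$$

Here $g$ and the finitely many $f_i$ are polynomials of prescribed positive degrees.

**Problem B (semidefinite):**

$$\text{Minimize: } c\cdot z-\lambda[t]\cdot x\qquad \text{Subject to: } X(z)=A_0+\textstyle\sum_j z_jA_j\succeq0$$

The $A_j$ lie in the space of symmetric block-diagonal matrices with prescribed block sizes $m_l$. We assume that this space has dimension $\nu>M+n$, and that some $X(z)$ is positive definite. We write $g(z)=c\cdot z$.

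**Problem C (the queue-based step of [1]):**

$$\text{Minimize: } L_t(z)-\lambda[t]\cdot x,\qquad L_t\triangleq g+\tfrac2V\,U[t]\cdot f$$

The queues are internal to the node. They start from $U[0]=0$, with $\lambda[0]=0$, and satisfy

$$U[t+1]=\max[U[t]-b,0]+f(z[t]).\tag{1}$$

The minimum is taken over a compact convex set, and we assume it is attained in the interior. We assume that $g$ is a polynomial of degree $\delta\ge3$ and that each $f_i$ is a polynomial of degree at most $\delta-2$. A quartic cost with linear and quadratic inequalities is an example. We take $V$ rational; otherwise replace $\mathbb Q$ by $\mathbb Q(V)$ throughout.

The *data* $\theta\in\mathbb R^N$ list all coefficients of the problem, including $b$ in Problem C. A *run* consists of the data, prices and replies. Its *transcript* is the sequence $(\lambda[t],x[t])$ for $1\le t\le T$. A *gauge map* is an invertible affine map $G$ of $z$ that leaves $x$ unchanged. Rewriting a problem through a gauge map preserves its transcript.

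### A. The Genericity Assumption

Data are *generic* if the entries of $\theta$ are algebraically independent over $\mathbb Q$. A run is *generic* if the entries of $\theta,\lambda[1],\dots,\lambda[T]$ are jointly so. This excludes a set of measure zero. It is compatible with convexity, since convex instances contain a nonempty open set of data whenever each degree is one or even.

In [1], the price at node $k$ is $\frac2V\big(H_k[t]-\sum_{j\in Child(k)}H_j[t]\big)$, and the $H$ vectors are sent over the links of $k$. The root sends its $x[t]$ to its children. For any other node, equations (8)–(10) of [1] make each entry of $H_k[t+1]$ a piecewise linear function that is strictly decreasing in the corresponding entry of $x_k[t]$ and strictly increasing in that of $x_{Par(k)}[t]$.

Hence anyone who sees the links of a node can compute its transcript recursively. For a leaf, the parent alone can do so. Suppose also that $\theta$ has a density and that one neighbor adds independent noise with a density, however small, to its messages. Then each price has a conditional density given the past, so the run is generic with probability one.

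### B. Modes

The *mode* of a reply is its set of active constraints in Problem A, and the list of ranks $r_l$ of the blocks of $X(z)$ in Problem B. In the latter case put $s_l=m_l-r_l$ and

$$e_1=\sum_l\frac{r_l(r_l+1)}2,\qquad e_2=\sum_l\frac{s_l(s_l+1)}2,\qquad \sigma=\nu-n-e_1 .$$

For generic data, the points with a given mode have codimension equal to the number of active constraints, or to $e_2$. When this codimension is $M+n$ there are finitely many such points, all algebraic over $\mathbb Q(\theta)$. We call them *vertices* and treat each as a mode of its own.

For runs of Problem B we assume the *rank condition*: every reply other than a vertex has $\sigma\notin\{1,2\}$. With a single block, this excludes at most one rank.

## III. Inference of the Private Variables

We compare two runs with the same transcript. Quantities of the second carry primes, and $N$ is the number of its coefficients.

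**Theorem 1:** (Exact Local Constraints) Consider two generic runs with the same transcript, each of Problem A or of Problem B with the rank condition. Their sizes and degrees may differ. Then for all but at most $N$ iterations,

$$p[t]=\Phi(x[t],p'[t]),\qquad p'[t]=\Phi'(x[t],p[t]),\tag{2}$$

where $\Phi,\Phi'$ are real affine maps that depend on $t$ only through the modes of the two replies. If each run stays in one mode and $T>N$, then (2) holds at every iteration.

**Theorem 2:** (Hidden Queues) Consider two generic runs of Problem C, under its degree and interior assumptions, with the same $n$, $\delta$, $V$ and transcript. There is one gauge map $G$ such that, for all but at most $N$ iterations, $z[t]=G(z'[t])$ and $L'_t-L_t\circ G$ is a constant polynomial.

**Theorem 3:** (Iterations and Computation)

(a) Consider Problem C with no inequalities, fix $n$ and $\delta\ge3$, and put

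$$D=\binom{M+n+\delta}{\delta}-1-n(M+n+1).$$

If $T>D$, two generic runs with the same transcript have costs that agree up to a gauge map and a constant. Conversely, suppose $TM<D$, and take a generic run whose cost has positive definite Hessian on the constraint set. Then another generic run has the same transcript and a cost that is not so related.

(b) Let $M=1$, let Problem A have generic data with all degrees equal to two, and put $d=(r+1)2^r\binom nr$. Take any $d^2+1$ pairs $(\lambda,x)$ with distinct prices whose replies share an active set of size $r\le n$. From these pairs one can compute rational functions of $(x,\lambda)$ that span the same space as $1,x,p_1,\dots,p_n$ on that mode, apart from finitely many replies. The expected number of operations is polynomial in $d$, where an operation is exact complex arithmetic or finding the roots of a univariate polynomial.

### A. Discussion

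An observer who knows a bound on $N$ may fit any generic run of that size to the transcript. Outside the exceptional iterations, its private variables are the true ones in other affine coordinates. Within a mode, learning the true $p[t]$ at $M+n+1$ of these iterations removes that ambiguity as well. Theorem 3(b) places no genericity condition on prices, so it applies to a passive eavesdropper.

For linear programs, and for quadratic programs with linear constraints, $p$ is an affine function of $x$ within each mode. Theorem 1 then says nothing new. At the other extreme, suppose the active constraints of a non-vertex mode are nonlinear, and the numbers $\deg-1$ for the cost and these constraints sum to at least two. Section IV-A shows that $1,x,p$ are then linearly independent, so $n$ additional signals are recovered.

The results concern exact observations and dense generic data. They give no stability bound under rounding, and we claim an efficient algorithm only in Theorem 3(b) with $r$ bounded.

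## IV. Analysis

The proofs rest on a form of Liouville's theorem. Let $\mathcal K$ be an irreducible complex variety carrying functions $x$. Define $\mathcal V(\mathcal K)$ as the space of rational functions $h$ that satisfy

$$|h|\le C(1+\|x\|)$$

for some constant $C$ on a dense Zariski-open subset.

**Theorem 4:** (Decoding via Linear Growth) Let Problem A or B have generic data. Fix a mode that occurs, with $\sigma\ge3$ if it is a non-vertex mode of Problem B. There is an irreducible variety $\mathcal K$ of dimension $M$, defined over $\overline{\mathbb Q(\theta)}$, with regular functions $x,p,\lambda$ whose values include every reply in this mode together with its price.

Let $\Sigma\subset\mathbb C^{2M}$ be the Zariski closure of the image of $(x,\lambda)$. If the image of $\lambda$ is dense in $\mathbb C^M$, then:

(a) On $\mathcal K$, each $p_j$ is a rational function of $(x,\lambda)$ with coefficients in $\overline{\mathbb Q(\theta)}$.

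(b) $\mathcal V(\Sigma)=\operatorname{span}\{1,x,p\}$.

The left side of (b) involves only public quantities. For a vertex $z$, take $\mathcal K=\{z\}\times\mathbb C^M$. Both claims then hold because bounded rational functions on $\mathbb C^M$ are constant. For other modes we use the following lemma.

**Lemma 1:** Let $\Gamma$ be a normal irreducible projective variety with a morphism $(x_0:x:p)$ to $\mathbb P^{M+n}$, with $x_0\not\equiv0$. Suppose that $x_0,x$ have no common zero, and that every section of $\mathcal O_\Gamma(1)$ is a linear form. Then, in the chart $x_0=1$, we have $\mathcal V(\Gamma)=\operatorname{span}\{1,x,p\}$.

*Proof:* By compactness, $\|p\|/(|x_0|+\|x\|)$ is bounded on $\Gamma$. Conversely, if $h\in\mathcal V(\Gamma)$, then $hx_0$ is a locally bounded rational section of $\mathcal O_\Gamma(1)$. By normality it is regular, and hence a linear form. □

The transversality conditions below fail only on proper algebraic sets defined over $\mathbb Q$. They therefore hold for generic data.

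### A. Polynomial Programs

Let $f_1,\dots,f_r$ be the active constraints, with $r<M+n$, and put $f_0=g$. The gradients of the active constraints are independent at each common zero, so every reply has multipliers $y$. Define

$$\mathcal K=\Big\{(z,y):\ f_1=\dots=f_r=0,\ \ \nabla_p\big(g+\textstyle\sum_{i\ge1} y_if_i\big)=0\Big\},$$

and set $\lambda=\nabla_x(g+\sum_{i\ge1}y_if_i)$.

Homogenize each $f_i$ to $\hat f_i$ with a variable $x_0$. Let $J$ be the $(r+1)\times n$ matrix with rows $\nabla_p\hat f_i$. Let $R$ be the quotient of $\mathbb C[x_0,x,p]$ by $\hat f_1,\dots,\hat f_r$ and, if $r<n$, by the maximal minors of $J$. Put $\Gamma=\operatorname{Proj}R$.

*Step 1: $\Gamma$ misses $\Pi=\{x_0=0,\ x=0\}\cong\mathbb P^{n-1}$.* For $r\ge n$, the generic forms $\hat f_1,\dots,\hat f_r$ have no common zero on $\Pi$.

Let $r<n$ and fix a point $p\in\Pi$. The linear map from the data to $J(p)$ is onto. By Euler's identity, the equations $\hat f_i(p)=0$ say that the $r$ constraint rows lie in $p^\perp$, which is $r$ conditions. For $J$ to lose rank, either these rows are dependent in $p^\perp$, or the cost row lies in their span. Each alternative has further codimension $n-r$. The total codimension $n$ exceeds $\dim\Pi$, which proves the claim.

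*Step 2: $R$ is a normal domain.* At a point outside $\Pi$, some $x_a$ with $0\le a\le M$ is nonzero. Using the monomials $x_a^k$ and $x_a^{k-1}p_j$, we can prescribe the value and the $p$-gradient of a form of degree $k$ there. Parametric transversality then shows that the locus

$$\{\hat f_1=\dots=\hat f_r=0,\ \operatorname{rank}J=\rho\}\setminus\Pi$$

is cut out transversally. It is empty or smooth of dimension

$$M+n-r-(r+1-\rho)(n-\rho).\tag{3}$$

If $r<n$, it follows that $\Gamma$ has dimension $M$ and is smooth outside codimension two. A determinantal ideal of the expected codimension in a Cohen–Macaulay ring has a Cohen–Macaulay quotient [15, Thm. 18.18]. Thus $R$ is Cohen–Macaulay. If $r\ge n$, then $\Gamma$ is a smooth complete intersection of positive dimension, and $R$ is again Cohen–Macaulay.

In both cases $\dim R\ge2$, so $R$ is regular in codimension one. It is normal by Serre's criterion, and it is a domain because its cone is connected. Hence $\Gamma$ is projectively normal and Lemma 1 applies.

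Since the defining ideal is prime, a linear form can vanish on $\Gamma$ only if a generator is linear. This gives the linear independence stated in Section III-A.

*Step 3: passage to $\mathcal K$.* Counting equations shows that every component of $\mathcal K$ has dimension at least $M$. Consider the part of $\mathcal K$ where the constraint rows of $J$ have rank $\rho$. There $J$ also has rank $\rho$, and $y$ ranges over an affine space of dimension $r-\rho$. By (3), this part has dimension at most $M-(r-\rho)(n-\rho)$.

The part with $\rho=\min(r,n)$ is therefore dense. It is a bundle of affine spaces over an open subset of $\Gamma$, so $\mathcal K$ is irreducible of dimension $M$. A function in $\mathcal V(\mathcal K)$ is bounded on a general fiber and hence constant on it. It descends to $\Gamma$, and Lemma 1 gives

$$\mathcal V(\mathcal K)=\operatorname{span}\{1,x,p\}.\tag{4}$$

### B. Semidefinite Programs

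Here $e_2<M+n$ and $\sigma\ge3$. By the interior point assumption, a reply has a dual matrix $W$ with

$$XW=0,\qquad \big(\langle W,A_j\rangle\big)_{j\ge1}=c-(\lambda,0).\tag{5}$$

We have $X\ne0$ because the $A_j$ are independent, and $W\ne0$ because the private part of $c$ is nonzero.

Following [13], let $\mathcal G$ be the product of the Grassmannians of $r_l$-dimensional subspaces $S_l\subset\mathbb C^{m_l}$. The bundles $E_1=\bigoplus\operatorname{Sym}^2S_l$ and $E_2=\bigoplus\operatorname{Sym}^2S_l^\perp$ have ranks $e_1$ and $e_2$. With $\mathbb P$ denoting the bundle of lines, put

$$\mathcal C=\mathbb P(E_1)\times_{\mathcal G}\mathbb P(E_2).$$

This is a smooth variety of triples $(S,[X],[W])$. Since $\dim\mathcal G+e_1+e_2=\nu$, it has dimension $\nu-2$.

*Step 1: construction.* For a generic linear space $\Lambda$ of matrices,

$$\text{no point of }\mathcal C\text{ has } X\in\Lambda\subset W^\perp.\tag{6}$$

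Indeed, for a fixed point of $\mathcal C$, this condition is impossible or has codimension $\nu-1$ in the Grassmannian of spaces $\Lambda$.

Let $\Lambda_2$ be the span of all the $A_j$, including $A_0$. Let $\Lambda_1$ be the span of those that multiply private variables, and let $\Lambda_0\subset\Lambda_1$ be the hyperplane on which the cost vanishes. These spaces form a generic flag. Define $\Gamma\subset\mathcal C$ by $X\in\Lambda_2$ and $W\perp\Lambda_0$. It is cut out by

$$\alpha=\nu-1-M-n\ \text{ sections of }\mathcal O(1,0),\qquad \beta=n-1\ \text{ sections of }\mathcal O(0,1).$$

Bertini's theorem applies to the first group of sections. By (6) for $\Lambda_2$, the forms $\langle W,A\rangle$ with $A\in\Lambda_2$ have no base point on the resulting variety, so it applies to the second group also. Thus $\Gamma$ is smooth of dimension $M$.

Write $X=x_0A_0+\sum z_jA_j$ on $\Gamma$. A common zero of $x_0,x$ would have $X\in\Lambda_1$. If $X\in\Lambda_0$, this contradicts (6) for $\Lambda_0$. Otherwise $\langle W,X\rangle=0$ gives $W\perp\Lambda_1$, contradicting (6) for $\Lambda_1$.

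*Step 2: sections.* We show that every section of $\mathcal O_\Gamma(k,0)$ extends to $\mathcal C$, for $k=0,1$. By the Koszul resolution it suffices that

$$H^{i+j}\big(\mathcal C,\mathcal O(k-i,-j)\big)=0\tag{7}$$

for $0\le i\le\alpha$ and $0\le j\le\beta$ with $(i,j)\ne(0,0)$.

The Kawamata–Viehweg theorem [16, Thm. 4.3.1] states that the inverse of a nef and big line bundle on a smooth projective variety has no cohomology below the top degree. The maps $[X]$ on $\mathbb P(E_1)$, $[W]$ on $\mathbb P(E_2)$, and $([X],[W])$ on $\mathcal C$ are generically injective. They therefore pull ample bundles back to nef and big ones. There are four cases.

- If $i>k$ and $j\ge1$, apply the theorem on $\mathcal C$, using $\alpha+\beta<\nu-2$.
- If $j=0$, compute on $\mathbb P(E_1)$, whose dimension $\nu-e_2-1$ exceeds $\alpha$. When $i=k=1$, use $H^1(\mathcal O)=0$.
- If $i=k$ and $j\ge1$, compute on $\mathbb P(E_2)$, whose dimension $\beta+\sigma$ exceeds $\beta+1$.
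- If $k=1$, $i=0$ and $j\ge1$, push forward to $\mathcal G$. The group vanishes for $j<e_2$, and otherwise equals

$$H^{j-e_2+1}\big(\mathcal G,\ E_1^*\otimes\operatorname{Sym}^{j-e_2}E_2\otimes\det E_2\big).\tag{8}$$

For (8) we use Bott's theorem [17, Ch. 4]. On the Grassmannian of $r$-spaces $S\subset\mathbb C^m$, consider the product of Schur functors $\mathbb S_\tau(S^*)\otimes\mathbb S_\mu(S^\perp)$. If the sequence $(\tau,\mu)+(m,\dots,1)$ has a repeated entry, all cohomology vanishes. Otherwise cohomology occurs only in the degree equal to the number of pairs of entries that appear in increasing order.

The bundle in (8) is a sum of products of such bundles, one for each block. Consider a block with $r\ge1$ and $s=m-r\ge1$; the other blocks have a point as their Grassmannian. The factor $\det E_2$ makes every part of $\mu$ at least $s+1$, so the last $s$ entries of the sequence exceed $s$.

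If $\tau=0$, the first $r$ entries are $m,\dots,s+1$. Without repetition, all later entries exceed them, and the degree is $rs$. In one block we have $\tau=(2,0,\dots,0)$, which replaces the entry $m$ by $m+2$. Only the values $m$ and $m+1$ are then available to later entries below $m+2$, so the degree is at least $rs-2$.

By the Künneth formula, (8) can be nonzero only if

$$j\ge e_2-1+\dim\mathcal G-2=\beta+\sigma-2>\beta .$$

This proves (7).

Taking $k=0$ shows that $\Gamma$ is connected, and hence irreducible. Taking $k=1$ shows that every section of $\mathcal O_\Gamma(1,0)$ is a linear form in $X$. So Lemma 1 applies. Let $\mathcal K$ be the open subset of $\Gamma$ where $x_0\ne0$ and $W\not\perp\Lambda_1$. Scale $W$ and define $\lambda$ by (5). Then (4) holds again.

### C. Proof of Theorem 4

We use the envelope theorem in algebraic form. Let $F$ be the function field of $\mathcal K$ over $\mathbb Q(\theta)$. It is a finite extension of the purely transcendental field $F_0=\mathbb Q(\theta,\lambda)$.

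Let $\gamma_j$ be the coefficient of the monomial $p_j$ in $g$. The derivations $\partial/\partial\gamma_j$ and $\partial/\partial\lambda_j$ extend uniquely from $F_0$ to $F$. They preserve every intermediate field and commute with traces. For each of these derivations $\partial$,

$$(\nabla g-(\lambda,0))\cdot\partial z=0 .$$

In Problem A, the left side is $-\sum y_i\,\partial(f_i(z))=0$. In Problem B it is $\langle W,\partial X\rangle$. This vanishes by the product rule, because $X=PQP^{\mathsf T}$ for a basis matrix $P$ of $\bigoplus S_l$, and $WP=0$. Hence $q=g(z)-\lambda\cdot x$ satisfies

$$\partial q/\partial\lambda_j=-x_j,\qquad \partial q/\partial\gamma_j=p_j .$$

Let $\bar q$ be the trace of $q$ from $F$ to $F_0(x)$, divided by the degree of that extension. Then $\partial\bar q/\partial\lambda_j=-x_j$ as well. All $\lambda$-derivatives of $\kappa=q-\bar q$ vanish, and so do those of the coefficients of its minimal polynomial over $F_0$. Thus $\kappa$ is algebraic over $\mathbb Q(\theta)$.

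Since $q\in F_0(x,\kappa)$, its derivative $p_j$ lies in the same field. This proves (a). Part (b) follows from (a) and (4), because $\mathcal V(\Sigma)=\mathcal V(\mathcal K)\cap\mathbb C(\Sigma)$. □

### D. Proof of Theorem 1

**Lemma 2:** Let $K\subset K'\subset\mathbb C$ be fields with $\operatorname{trdeg}(K'/K)\le N$. Let the entries of $\lambda[1],\dots,\lambda[T]$ be algebraically independent over $K$. Suppose that $(x[t],\lambda[t])$ lies on irreducible $M$-dimensional varieties $\Sigma_t$ and $\Sigma'_t$, both defined over the algebraic closure of $K'(\lambda[1],\dots,\lambda[t-1])$. Then $\Sigma_t=\Sigma'_t$ for all but at most $N$ values of $t$.

*Proof:* If the two varieties differ, their intersection has dimension below $M$. Adjoining $\lambda[t]$ then raises the transcendence degree by at most $M-1$. If this happens $k$ times, then

$$TM\le\operatorname{trdeg}\big(K'(\lambda[1],\dots,\lambda[T])/K\big)\le N+TM-k .\qquad\square$$

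A generic run of Problem B has no reply with $\sigma\le0$. For such a reply, $[W]$ lies in a variety of dimension at most $\beta$ and satisfies $\beta$ generic linear equations. Then $W$, and hence $\lambda[t]$, would be algebraic over $\mathbb Q(\theta)$.

By the rank condition, Theorem 4 therefore covers every reply of both runs. Its density hypothesis holds because $\lambda[t]$ is algebraically independent over each run's data. Let $\Sigma_t,\Sigma'_t$ be the resulting varieties. Lemma 2, with $K=\mathbb Q(\theta)$ and $K'=\mathbb Q(\theta,\theta')$, shows that they coincide at all but $N$ iterations.

When they coincide, Theorem 4(b) gives $\operatorname{span}\{1,x,p\}=\operatorname{span}\{1,x,p'\}$ as functions on $\Sigma_t$. This yields affine identities that depend only on the two modes. The point $(x[t],\lambda[t])$ is a generic point of $\Sigma_t$ over each run's data, so no denominator from Theorem 4(a) vanishes there. Evaluating the identities and taking real parts gives (2).

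If both modes are constant and $T>N$, the two varieties coincide at some iteration, and hence at all of them. □

### E. Proof of Theorem 2

Let $g$ be generic of degree $\delta\ge3$, with leading form $g_\delta$. The partial derivatives of $g_\delta$ vanish together only at zero. So $\nabla g$ is a finite surjective map of complex space. Section IV-A with $r=0$ and Section IV-C therefore apply to $\mathcal K=\{\nabla_pg=0\}$. Write $\Sigma(g)$ for its public image.

**Lemma 3:** Let $g,g'$ each be generic of degree $\delta\ge3$ in the same variables.

(a) If $G$ is a complex gauge map and $\deg(g\circ G-g)\le\delta-2$, then $G$ is the identity.

(b) If $\Sigma(g)=\Sigma(g')$, then $g'-g\circ G$ is constant for a real gauge map $G$.

*Proof:* (a) The partial derivatives of $g_\delta$ form a regular sequence of degree at least two. They satisfy no relation with linear coefficients, so the stabilizer of $g_\delta$ in the general linear group has zero Lie algebra and is finite. A generic linear form is fixed by no nonidentity element of this stabilizer.

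All nonzero linear forms are equivalent under the general linear group. Hence, for generic $g_\delta$, only the identity fixes both $g_\delta$ and $x_1$. So $G$ is a translation by some vector $a$. The terms of degree $\delta-1$ give $a\cdot\nabla g_\delta=0$, and thus $a=0$.

(b) By Section IV-A, the polynomials of degree at most $\delta-1$ that vanish on $\mathcal K$ are the linear combinations of the $\partial g/\partial p_j$. In particular $1,x,p$ is a basis of $\mathcal V(\Sigma(g))$, and so is $1,x,p'$. Therefore $(x,p)=G(x,p')$ for a complex gauge map $G$.

Put $h=g'\circ G^{-1}-g$. Both terms have gradient $(\lambda,0)$ on $\mathcal K$, so every partial derivative of $h$ vanishes there. Hence $\nabla h=B\nabla g$ for a constant matrix $B$ whose $x$-columns are zero. It follows that $B\nabla^2g$ is symmetric at every point.

As in the classical recovery of a form from its partial derivatives, this forces $B$ to be scalar. Indeed, for the polynomial $\sum_i z_i^\delta+(\sum_i z_i)^2$, the first term forces $B$ to be diagonal and the second forces its diagonal entries to agree. The condition is a linear system in $B$, whose solution space is no larger for generic $g$.

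A scalar matrix with a zero column is zero, so $h$ is constant. The complex conjugate of $G$ has the same property, and (a) shows that $G$ is real. □

We next show that every $L_t$ in a generic run is itself generic, although $U[t]$ depends on the data. Let $K_0$ be the field generated by the coefficients of $g_\delta$. Let $\mathcal R$ be the polynomial ring over $K_0$ generated by the remaining data and $\lambda[1],\dots,\lambda[t-1]$.

We claim that $U[s]$ is integral over $\mathcal R$ for $s\le t$. Assume this for some $s<t$. The equation $\nabla L_s(z[s])=(\lambda[s],0)$ expresses each partial derivative of $g_\delta$ at $z[s]$ as a polynomial of lower degree with integral coefficients. By the Nullstellensatz, every monomial of large degree lies in the ideal of these derivatives. So $\mathcal R[U[s],z[s]]$ is a finite module over $\mathcal R[U[s]]$, and $z[s]$ is integral. By (1), each $U_i[s+1]$ equals $f_i(z[s])$ or $U_i[s]-b_i+f_i(z[s])$. This completes the induction.

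Consider the homomorphism $\mathcal R\to\mathbb C$ that sends the coefficients of $f$ to zero and fixes $K_0$ and the other generators. It extends to the integral extension $\mathcal R[U[t]]$, and it sends $L_t$ to $g$. A polynomial relation over $\mathbb Q$ among the coefficients of $L_t$ would thus give one for $g$. Hence $L_t$ is generic, and the same argument applies to $L'_t$.

Integrality also shows that $\Sigma(L_t)$ and $\Sigma(L'_t)$ are defined over the field required by Lemma 2. They therefore coincide at all but $N$ iterations. At each such iteration, Lemma 3(b) gives a gauge map $G_t$ for which $L'_t-L_t\circ G_t$ is constant.

Both $G_t(z'[t])$ and $z[t]$ solve $\nabla L_t=(\lambda[t],0)$, and they have the same $x$. They are equal by Theorem 4(a), since $\lambda[t]$ is algebraically independent over the coefficients of $L_t$.

Finally, $g'-g\circ G_t$ has degree at most $\delta-2$ at each of these iterations. By Lemma 3(a), all the maps $G_t$ are equal. □

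### F. Proof of Theorem 3

(a) Here $N=\binom{M+n+\delta}{\delta}$. By Lemma 3(a), the orbit of $g'$ under complex gauge maps and added constants has dimension $N-D$. Its projection onto some $N-D$ coefficients contains a dense Zariski-open set, and hence a rational point. All members of the orbit have the same public image. So $\Sigma(g')$ is defined over a field of transcendence degree at most $D$. If $T>D$, Lemma 2 gives $\Sigma(g)=\Sigma(g')$, and Lemma 3(b) applies.

For the converse, fix the prices. Near $\theta$, the map from the data to $(x[1],\dots,x[T])$ is analytic and is algebraic over the field of the prices. It has locally constant rank because $\theta$ is generic over that field. Its fiber through $\theta$ is locally a connected analytic manifold of dimension at least $N-TM>N-D$.

The orbit of $g$ has measure zero in this fiber. So does the zero set of each nonzero polynomial over $\mathbb Q(\lambda[1],\dots,\lambda[T])$, since no such polynomial vanishes at $\theta$. Almost every point of the fiber therefore gives the required run.

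(b) The prices are distinct, so $\lambda$ is nonconstant on the irreducible curve $\mathcal K$, and Theorem 4 applies. The curve $\Gamma$ has degree $2^r\binom nr$ [11]. By Cramer's rule, $\lambda$ is a ratio of polynomials in $z$ of degrees at most $r+1$ and $r$. Thus the plane curve $\Sigma$ has degree at most $d$.

By linear algebra, find a nonzero polynomial of least degree that vanishes at the $d^2+1$ given points. By Bézout's theorem it is the equation of $\Sigma$.

The space $\mathcal V(\Sigma)$ is the Riemann–Roch space of the pole divisor of $x$. Choose $a$ so that all zeros of $x-a$ are smooth affine points of $\Sigma$. Division by $x-a$ identifies $\mathcal V(\Sigma)$ with the Riemann–Roch space of these zeros. For a plane curve in characteristic zero and a divisor supported on smooth points, a basis can be computed in an expected number of operations polynomial in their degrees [18]. Theorem 4(b) completes the proof. □

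## V. Conclusions

For the generic programs studied here, the messages of a node determine an algebraic variety of prices and public replies. The functions of linear growth on that variety are exactly the affine functions of the node's variables. Withholding the private variables therefore conceals only their affine coordinates, mode by mode. Three questions remain open: hidden queues without the degree restriction, stability under rounding, and efficient recovery when the variety has exponential degree.
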